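\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Hearing the Shape of a Constellation\\ from ACK/NACK Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a jammer that hears only acknowledgments find out which constellation its victim uses? We answer this question for a jammer that sends pulsed Gaussian noise and knows neither its channel gain nor the victim's code. We first show that the packet error rate, as a function of power and pulse ratio, determines the gain, the failure polynomial of the code and the symbol error curve of the constellation. We then characterize exactly when two constellations have the same error curve. Every constellation is determined up to finitely many possibilities, and PSK and rectangular QAM are determined uniquely. For a generic $M$-point constellation the answer depends on the dimension. In three or more dimensions it is determined up to congruence. In the plane it is determined exactly up to certain twists of its Delaunay triangulation, which leave between $1$ and $2^{M-3}$ possibilities. On the line there are $(M-1)!/2$. Knowledge of the victim's SNR removes these ambiguities. Finally, we prove that finitely many random actions suffice ($2M-1$ in the plane), give a high confidence bound, and show that the number of packets needed can be exponential in $M$.
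\end{abstract}

\section{Introduction}
A receiver that acknowledges its packets tells anyone nearby how well its link is doing. Amuru, Tekin, van der Schaar and Buehrer \cite{JB} showed that a jammer can use this feedback to learn a good signaling scheme, power and pulse ratio against a victim with an unknown constellation. Later work sped up the learning with linear bandits \cite{TB} and treated coded systems \cite{Sch}. In these papers the error rate is a reward, and the victim's modulation and power stay hidden. We ask whether they really are hidden: \emph{does the reward function determine the victim?}

The passage from a constellation to its error curve is well understood. There are exact formulas in the plane \cite{Craig}, and convexity results \cite{LKG} and integral representations \cite{RT} in all dimensions. We have not found the inverse problem, which is in the spirit of Kac's question about drums \cite{Kac}, in the literature. Up to normalization, the error curve is the Wills functional \cite{Mou} of the dilates of the constellation. It carries the same information as the volume of the union of equal balls around the points, as a function of the radius.

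The closest results concern other invariants of point sets (Table~\ref{tab}). Edelsbrunner et al.\ \cite{Fing} distinguish two generic periodic sets by reading circumradii from the volumes covered by $k$ balls, using all $k$. Beers et al.\ \cite{Fib} characterize when the persistent homology of the union of balls determines a generic point set locally. O'Hara \cite{OH} recovers a generic finite metric space from its magnitude function. Our data correspond to $k=1$ alone, our conclusions are global, and the competing constellation may have any size, any dimension and any degeneracy.

\begin{table}[h]
\caption{Comparison with related identification results}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
 & Data & Conclusion\\ \hline\hline
Fingerprint \cite{Fing} & volumes of all $k$-fold covers by balls & generic periodic sets are distinguished\\ \hline
\v{C}ech persistence \cite{Fib} & barcodes of the union of balls & local uniqueness under a rigidity condition\\ \hline
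Magnitude \cite{OH} & magnitude function & generic metric spaces are recovered\\ \hline
This paper & error curve & always finitely many solutions, all listed in the generic case\\ \hline
\end{tabular}
\end{table}

Our main step is to expand the error curve in iterated Gaussian integrals indexed by flags of Delaunay cells, and to show that the coefficients can be read from the curve. Several tools are borrowed. The expansion uses a reduction of the kind due to Schl\"afli and Plackett \cite{Pla}. The independence proof follows the differential-field argument of \cite{DDMS}. The comparison of a generic configuration with an arbitrary one is modeled on unlabeled rigidity \cite{GTT}. The twists are a geometric form of Whitney's \cite{Whi}, which also arise for the magnitude of graphs \cite{Lei}. The count of actions adapts an idea of Sontag \cite{Son}.

Section~II sets up the model. Section~III determines what exact error rates reveal, and Section~IV treats finitely many packets. Examples appear in Section~V and concluding remarks in Section~VI. The theorems are proved in the appendices.

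\section{System Model}
A \emph{constellation} is a set $X$ of $M\ge2$ equiprobable points in a Euclidean space, measured in units of the thermal noise amplitude. The victim uses minimum distance detection. As in the pulsed AWGN scheme of \cite{JB}, an \emph{action} of the jammer is an average transmit power $P>0$ and a pulse ratio $\rho\in(0,1]$. The received symbols are
\[
y_k=x_k+b_k\sqrt{gP/\rho}\,j_k+n_k ,
\]
where $x_k$ is uniform on $X$, $b_k$ is Bernoulli$(\rho)$, $j_k$ and $n_k$ are standard Gaussian vectors, and all are independent. The gain $g>0$ is unknown, and $\mathrm{JNR}=gP$.

Let $d$ be the dimension of the affine hull of $X$. Noise orthogonal to this hull has no effect, so we regard $X$ as a subset of $\R^d$. Let $p_X(t)$ be the symbol error rate ($SER$) in Gaussian noise of standard deviation $1/t$ per coordinate, and let $\gamma_t$ be the density of that noise. Then
\begin{equation}\label{W}
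W_X(t):=M\big(1-p_X(t)\big)=\int_{\R^d}\max_{x\in X}\gamma_t(z-x)\,dz .
\end{equation}
This function is analytic on $(0,\infty)$ and increases strictly from $1$ to $M$. Thus $p_X$ and $W_X$ determine $M$ and each other. We call $X$ and $Y$ \emph{twins} if $p_X=p_Y$, and we call $X$ \emph{identifiable} if all its twins are congruent to it. The mean energy of $X$ about its centroid, which is the victim's SNR up to a convention, is $\mathcal E(X)=M^{-2}\sum_{i<j}|x_i-x_j|^2$.

A packet has $N$ symbols. We assume that its failure is a nonconstant monotone function of the set of wrongly detected symbols. This includes both rules in \cite{JB} (at least one error, and at least $10\%$ errors). The packet error rate is then $PER=\Psi(SER)$, where $\Psi$ is a polynomial with integer coefficients that increases strictly from $0$ to $1$ on $[0,1]$. We call $\Psi$ the \emph{code} and $(X,g,\Psi)$ the \emph{victim}. The jammer observes a NACK with probability
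\begin{equation}\label{PER}
PER(P,\rho)=\Psi\Big((1-\rho)\,p_X(1)+\rho\,p_X\big((1+gP/\rho)^{-1/2}\big)\Big).
\end{equation}

\section{Identifying a static transmitter-receiver pair}
\subsection{Separating the code from the constellation}
\begin{Theo}\label{T1}
Two victims $(X,g,\Psi)$ and $(Y,\tilde g,\tilde\Psi)$ have the same $PER$ on a nonempty open set of actions if and only if $g=\tilde g$, $\Psi=\tilde\Psi$, and $X$ and $Y$ are twins.
\end{Theo}
The proof is in Appendix A. Pulsing is essential here. At $\rho=1$, an uncoded packet of $N$ symbols from $X\times X$ has the same $PER$ as one of $2N$ symbols from $X$, so continuous noise cannot even tell QPSK from BPSK.

\begin{remark}
Let $X$ and $Y$ lie in the same space. By \eqref{W} and uniqueness of Laplace transforms, they are twins exactly when the unions of balls of radius $r$ around them have equal volume for all $r$. The same uniqueness, applied after conditioning on the length of the noise vector, shows that twins have the same $SER$ under every rotation-invariant disturbance with a density. In particular, BPSK or QPSK jamming with an independent uniform phase in each symbol cannot separate planar twins.
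\end{remark}

\subsection{The signature of a constellation}
We recall some standard geometry \cite{AKL}. For $z\in\R^d$, the convex hull of the points of $X$ nearest to $z$ is a \emph{Delaunay cell}. The cells subdivide $\conv X$ face to face, and they need not be simplices. Each cell $\sigma$ has a circumcenter $c_\sigma$ in its affine hull and a circumradius $r_\sigma$.

If $\sigma$ is a facet of a cell $\tau$, let $\nu(\sigma,\tau)$ be the unit vector parallel to $\tau$ and orthogonal to $\sigma$ that points from $\sigma$ into $\tau$. Define the signed distance $a(\sigma,\tau)$ by
\begin{equation}\label{a}
c_\tau-c_\sigma=a(\sigma,\tau)\,\nu(\sigma,\tau),\qquad\text{so that}\qquad a(\sigma,\tau)^2=r_\tau^2-r_\sigma^2 .
\end{equation}
Let $\sigma^\perp$ be the linear space orthogonal to $\sigma$, and let $x$ be a vertex of $\sigma$. Write $\beta_\sigma$ for the standard Gaussian measure, in $\sigma^\perp$, of the cone $\{v\in\sigma^\perp:\langle v,x'-x\rangle\le0\ \forall x'\in X\}$. For a $d$-cell, $\beta_\sigma=1$.

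A \emph{flag} is a chain of cells $\sigma_0\subset\dots\subset\sigma_k$ with $\dim\sigma_i=i$ and $0\le k\le d$. Put $a_i=a(\sigma_{i-1},\sigma_i)$. If no $a_i$ vanishes, the flag has \emph{word} $(|a_1|,\dots,|a_k|)$ and \emph{weight} $\beta_{\sigma_k}\prod_i\operatorname{sign}a_i$. The \emph{signature} $S_X$ assigns to each finite sequence $w$ of positive numbers the total weight of the flags with word $w$.

\begin{Theo}\label{T2}
Two constellations are twins if and only if their signatures are equal.
\end{Theo}
The proof is in Appendix B. Weights can cancel, but the following quantities always survive.

\begin{Theo}\label{T3}
Twins have the same size $M$, the same dimension $d$, the same set of Delaunay edge lengths and, for each $R$, the same total volume of $d$-cells of circumradius $R$. Their convex hulls have the same intrinsic volumes. Every constellation has only finitely many twins up to congruence.
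\end{Theo}
The proof is in Appendix C.

\begin{corollary}\label{std}
Uniform PAM, PSK and rectangular QAM constellations are identifiable.
\end{corollary}
\begin{proof}
A twin of uniform PAM has $M$ collinear points with the same common gap. In the other cases, each 2-cell of a twin is equilateral and inscribed in a circle, with the same side and radius as the original cells. It is therefore the same regular polygon. For PSK, one such cell uses all $M$ points. For QAM, squares tile a convex polygon edge to edge, so the polygon is a rectangle. Its area and perimeter fix its sides.
\end{proof}

\subsection{Generic constellations}
Let $X$ be planar with triangular 2-cells. A \emph{chord} is an interior Delaunay edge with both endpoints on the boundary of $\conv X$. Given a set $K$ of chords, cut $\conv X$ along them and glue each cut back with its two endpoints exchanged. Call $K$ \emph{admissible} if, in the resulting triangulated disc, the angles at every boundary vertex sum to less than $\pi$. The disc is then a convex polygon, and the vertices of its triangulation form the \emph{twisted constellation} $X_K$.

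\begin{Theo}\label{T4}
Let $M\ge\max(3,d+1)$. There is a proper algebraic subset of $(\R^d)^M$ such that every $X$ outside it, called \emph{generic}, has the following properties.
\begin{enumerate}
\item[(i)] If $d\ge3$, then $X$ is identifiable.
\item[(ii)] If $d=2$, then $K\mapsto X_K$ is a bijection from the admissible sets of chords to the congruence classes of twins of $X$. In particular, $X$ is identifiable if it has no chord. There are at most $2^{M-3}$ classes, with equality if $X$ is close enough to an $M$-PSK constellation.
\item[(iii)] If $d=1$, the twins of $X$ are obtained by permuting the gaps between consecutive points. They form $(M-1)!/2$ classes.
\item[(iv)] In every dimension, a twin $Y$ with $\mathcal E(Y)=\mathcal E(X)$ is congruent to $X$.
\end{enumerate}
\end{Theo}
The proof is in Appendix D. The reason for the three cases is that the signature lists the Delaunay simplices and says which ones are adjacent. A shared facet that contains a scalene triangle can be glued in only one way, while a shared edge can be glued in two. On the line even the adjacencies are lost.

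Rescaling a competitor to the energy of $X$ and applying (iv) gives a statement about the usual performance plot.

\begin{corollary}
In every dimension, the curve of $SER$ against SNR determines a generic constellation up to similarity, among all constellations.
\end{corollary}

\section{Learning the constellation from finitely many packets}
\subsection{Proposed Algorithm}
Suppose now that the jammer knows $M$ and $d$. An $M$-tuple in $\R^d$ is in \emph{normal form} if, for $1\le i\le d$, only the first $i-1$ coordinates of its $i$th point may be nonzero. Every tuple is congruent to one in normal form, and these have
\[
D=dM-d(d+1)/2
\]
free coordinates. Let $\Omega\subset\R^{D+1}$ be the open set of pairs $(Y,\tilde g)$ such that $Y$ is in normal form with distinct points and $\tilde g>0$.

\begin{algorithm}[h]
\caption{Constellation Sounding (CS)}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a bounded open set $\mathcal A\neq\emptyset$ of actions, a compact set $\Theta\subset\Omega$, a finite list $\mathcal L$ of codes, an integer $n$
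\State Draw $m=D+2$ actions independently and uniformly from $\mathcal A$.
\State Play each action for $n$ packets and record its fraction of NACKs.
\State Return $(\hat X,\hat g,\hat\Psi)\in\Theta\times\mathcal L$ that minimizes the largest difference between \eqref{PER} and the recorded fractions.
\end{algorithmic}
\end{algorithm}

\subsection{High Confidence Bounds}
Let $\dist(X,Y)$ be the minimum of $\max_x|h(x)-\pi(x)|$ over isometries $h$ and bijections $\pi:X\to Y$.

\begin{Theo}\label{T5}
Fix a victim $(X,g,\Psi)$. The following hold with probability one over the $m$ actions.
\begin{enumerate}
\item[(i)] Every victim with $M$ points in $\R^d$ and the same $PER$ at these actions has gain $g$, code $\Psi$, and a twin of $X$ as its constellation.
\item[(ii)] If $X$ is generic and $(X,g,\Psi)\in\Theta\times\mathcal L$, there is a constant $C$ such that for all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
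\[
\mathbf 1\{\hat\Psi\ne\Psi\}+|\hat g-g|+\min_{Y\text{ twin of }X}\dist(\hat X,Y)\le C\sqrt{\log(2m/\delta)/n}.
\]
\end{enumerate}
\end{Theo}
The proof is in Appendix E. The constant $C$ depends on the victim, the actions, $\Theta$ and $\mathcal L$. We make no claim about the cost of the minimization in CS.

\subsection{Lower bound on the number of packets}
Large irregular constellations can be expensive to identify by any method in this model.

\begin{Theo}\label{T6}
Fix a gain $g$, a code of length $N$, a peak limit $gP/\rho\le\Gamma$, and $M\ge5$. Put $q=\big\lfloor(2M-7)/\lceil\log_2(1+\Gamma)\rceil\big\rfloor$. There are identifiable planar $M$-point constellations $X$ and $Y$ such that $\dist(X,Y)$ is at least one seventh of the minimum distance of either, and any adaptive jammer that decides between them from $n$ packets, with error probability at most $1/4$ under each, needs $n\ge3^q/(6N)$.
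\end{Theo}
The proof is in Appendix F.

\section{Numerical Examples}
\emph{A pair of planar twins.} Let $X=\{(0,0),(10,0),(3,6),(4,-9)\}$, and obtain $Y$ by replacing $(4,-9)$ with $(6,-9)$. Both are in convex position. The angles opposite the horizontal diagonal are acute, so that diagonal is a chord, and $Y$ is the twist of $X$ along it. Hence $p_X=p_Y$. Yet $\mathcal E(X)=670/16$ and $\mathcal E(Y)=678/16$. So in the plane the feedback need not reveal the victim's SNR, and a twist can save energy without changing the error rate at any noise level.

\emph{Sixteen points.} For a 16-point planar victim, CS uses $31$ actions. By Corollary~\ref{std}, 16-PSK is identifiable, whereas a small generic perturbation of it is one of $8192$ noncongruent twins.

\emph{Exceptions in every dimension.} By \eqref{W}, $W_{X\times Z}=W_XW_Z$. With $Z=\{0,10\}^{d-1}$, the sets $\{0,1,3,7\}\times Z$ and $\{0,2,3,7\}\times Z$ are therefore twins. Only the first contains two points at distance $6$. So genericity cannot be dropped from Theorem~\ref{T4}(i).

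\section{Conclusion}
The error rates that a pulsed jammer learns as rewards also reveal its channel gain, the victim's code polynomial and, up to finitely many possibilities, the victim's constellation. For generic constellations the possibilities are gap permutations on the line and Delaunay twists in the plane, and there is no ambiguity in higher dimensions. Extracting this information can take exponentially many packets. We have not studied phase-coherent jamming, which may separate twins and may need fewer packets. We also do not know whether every simplex is identifiable.

\section*{Appendix A\\ Proof of Theorem~\ref{T1}}
Sufficiency is clear from \eqref{PER}. For necessity, use the coordinates $u=P/\rho$ and $\rho$, and put
\[
f(u)=p_X\big((1+gu)^{-1/2}\big)-p_X(1).
\]
This function is analytic and strictly increasing on $(-1/g,\infty)$, and positive for $u>0$. Define $\tilde f$ in the same way for the second victim. Since $PER=\Psi(p_X(1)+\rho f(u))$, for each $u$ and all but finitely many $\rho$ we have
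\[
\partial_uPER\,/\,\partial_\rho PER=\rho f'(u)/f(u).
\]
Hence $\tilde f=\lambda f$ for some $\lambda>0$, first on an interval and then wherever both are defined.

Suppose $\tilde g<g$. Then $\tilde f$ is analytic at $u_0=-1/g$. The union bound gives $p_X(t)=O(\exp(-ct^2))$ for some $c>0$, so $\tilde f(u)+\lambda p_X(1)$ vanishes to infinite order as $u\downarrow u_0$. This makes $\tilde f$ constant, a contradiction. By symmetry, $g=\tilde g$.

It follows that $p_Y-\lambda p_X$ is constant on $(0,\infty)$. Letting $t\to\infty$ gives $p_Y=\lambda p_X$. Now \eqref{PER} gives $\Psi(s)=\tilde\Psi(\lambda s)$ on an interval, and hence as polynomials. By symmetry we may assume $\lambda\le1$. Then $\tilde\Psi(\lambda)=\Psi(1)=1$ forces $\lambda=1$.\hfill$\square$

\section*{Appendix B\\ Proof of Theorem~\ref{T2}}
Let $\varphi$ be the standard normal density. For $b>0$ and a word $v$, write $bv$ for $v$ with $b$ prepended. Define entire functions by
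\[
J_\emptyset=1,\qquad J_{bv}(t)=\int_0^tb\,\varphi(bs)\,J_v(s)\,ds .
\]
The theorem follows from the next two lemmas.

\begin{lemma}\label{L1}
$W_X=\sum_wS_X(w)J_w$.
\end{lemma}
\begin{proof}
Let $V_\sigma$ be the set of $z$ for which all vertices of $\sigma$ are nearest points of $X$. By Voronoi--Delaunay duality, $V_\sigma$ is a polyhedron with affine hull $c_\sigma+\sigma^\perp$, and its facets are the $V_\tau$ for which $\sigma$ is a facet of $\tau$. Let $x$ be a vertex of $\sigma$ and $x'$ a vertex of $\tau$ outside $\sigma$. On $c_\sigma+\sigma^\perp$, the affine function $|z-x'|^2-|z-x|^2$ vanishes at $c_\tau$, and its gradient is a negative multiple of $\nu(\sigma,\tau)$. Hence
\[
V_\sigma-c_\sigma=\{z\in\sigma^\perp:\langle z,\nu(\sigma,\tau)\rangle\le a(\sigma,\tau)\text{ for all such }\tau\}.
\]
Let $G_\sigma(t)>0$ be the integral of $\gamma_t$ over this set, with the density taken in $\sigma^\perp$. For $d$-cells put $G_\sigma=1$. As $t\to0$, $G_\sigma(t)$ tends to the Gaussian measure of the recession cone, which is $\beta_\sigma$.

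By \eqref{a}, $c_\tau$ is the foot of the perpendicular from $c_\sigma$ to the affine hull of $V_\tau$. So the integral of $\gamma_t$ over the facet $V_\tau-c_\sigma$ is $t\varphi(a(\sigma,\tau)t)G_\tau(t)$. Since $\partial_t\gamma_t=t^{-1}\operatorname{div}(z\gamma_t)$, the divergence theorem gives
\begin{equation}\label{rec}
G_\sigma'(t)=\sum_\tau a(\sigma,\tau)\,\varphi\big(a(\sigma,\tau)t\big)\,G_\tau(t).
\end{equation}
Start from $W_X=\sum_{x\in X}G_x$ and integrate \eqref{rec} repeatedly from $t=0$. Each flag contributes its weight times the function $J_w$ of its word.
\end{proof}

\begin{lemma}\label{L2}
The $J_w$ are linearly independent over the field $\mathbb F$ of meromorphic functions generated over $\R$ by $t$ and all $\exp(\lambda t^2)$, $\lambda\in\R$.
\end{lemma}
\begin{proof}
Suppose $\sum_wf_wJ_w=0$ is a nontrivial relation. Choose it with the greatest word length $k$ as small as possible, and then with as few words of length $k$ as possible. Clearly $k\ge1$. Divide so that $f_{w_0}=1$ for a word $w_0=b_0v$ of length $k$. Differentiation gives
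\[
\sum_w\Big(f_w'+\sum_bb\,\varphi(bt)f_{bw}\Big)J_w=0 .
\]
This relation has coefficients in $\mathbb F$ and fewer words of length $k$, so all its coefficients vanish. Thus the $f_{bv}$ are constants $c_b$, not all zero, and $f_v'=-\sum_bc_b\,b\varphi(bt)$. With $Q$ the Gaussian tail function, it follows that $H(t)=\sum_bc_bQ(bt)$ lies in $\mathbb F$.

Let $b$ be smallest with $c_b\ne0$. As $t\to+\infty$, the element $H(t)/\varphi(bt)$ of $\mathbb F$ has the asymptotic expansion
\[
c_b\sum_{i\ge0}(-1)^i(2i-1)!!\,(bt)^{-2i-1},
\]
which diverges for every $t$. On the other hand, every nonzero element of $\mathbb F$ equals $\exp(\lambda t^2)R(t)\big(1+O(\exp(-\eta t^2))\big)$ for some real $\lambda$, some $\eta>0$ and some nonzero rational function $R$. Here $\lambda$ must be $0$, so the expansion is the Laurent series of $R$ at infinity. That series converges for large $t$, a contradiction.
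\end{proof}

\section*{Appendix C\\ Proof of Theorem~\ref{T3}}
We already know that $p_X$ determines $M$. For an endpoint $x$ of an edge $e$ we have $a(x,e)=r_e$, which is half the length of $e$. Expanding $G_e$ by \eqref{rec} gives
\[
\sum_vS_X(bv)J_v=2\sum_{e:\,r_e=b}G_e .
\]
The right side is nonzero exactly when some edge has length $2b$. So $S_X$ determines the set of edge lengths.

For a $k$-cell $\tau$, the decomposition into signed pyramids with apex $c_\tau$ gives $\vol_k\tau=\frac1k\sum_\sigma a(\sigma,\tau)\vol_{k-1}\sigma$. By induction, $\vol_k\tau$ is the sum of $a_1\cdots a_k/k!$ over the flags ending at $\tau$. Each of these flags has $\sum_ia_i^2=r_\tau^2$. Therefore
\begin{equation}\label{volume}
\sum_{b_1^2+\dots+b_k^2=R^2}S_X(b_1,\dots,b_k)\,\frac{b_1\cdots b_k}{k!}=\sum_{\dim\tau=k,\ r_\tau=R}\beta_\tau\vol_k\tau .
\end{equation}
The largest $k$ for which this is nonzero for some $R$ is $d$. For $k=d$ it is the total volume of the cells of radius $R$. In general, $\beta_\tau$ is the external angle of the $k$-face of $\conv X$ containing $\tau$, and it is zero if there is no such face. The $k$-cells in a $k$-face tile that face. So the sum of \eqref{volume} over $R$ is the $k$th intrinsic volume of $\conv X$.

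For finiteness, and again in Appendix D, we use the following observation.

\begin{lemma}\label{L3}
Suppose isometries $h_T$ map the $d$-cells $T$ of $X$ onto distinct $d$-cells of $Y$, and $h_T=h_U$ on the common facet of any adjacent $T$ and $U$. Then all the $h_T$ are equal.
\end{lemma}
\begin{proof}
For adjacent cells, $h_T^{-1}h_U$ is the identity or the reflection in the common facet. The reflection would make the two images overlap. Any two $d$-cells are joined by a chain of adjacent ones.
\end{proof}

We also use two classical facts. A convex polygon inscribed in a circle is determined by its cyclic sequence of side lengths. By Cauchy's rigidity theorem \cite[Ch.~3]{Alex}, a combinatorial equivalence between convex polytopes of dimension at least three that is a congruence on each facet is itself a congruence. By induction on dimension, every Delaunay cell is thus determined by its combinatorial structure and edge lengths. By Lemma~\ref{L3}, so is the whole constellation. There are finitely many cell complexes on $M$ vertices, and the edge lengths of a twin come from a fixed finite set.\hfill$\square$

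\section*{Appendix D\\ Proof of Theorem~\ref{T4}}
Call an $M$-tuple in $\R^d$ \emph{simple} if any $d+1$ of its points are affinely independent and its subsets of sizes $2,\dots,d+1$ have pairwise different circumradii. No $d+2$ of its points then lie on a sphere, so its cells are simplices.

Squared circumradii are rational functions of the coordinates, with rational coefficients. Different subsets give different functions, as one sees by moving to infinity a point that belongs to only one of them. Since simplicity is invariant under congruence, a tuple in normal form is simple whenever its $D$ coordinates are algebraically independent over $\mathbb Q$.

\emph{Step 1: all twins of a generic constellation are simple.} Let $B$ be the set of $X\in(\R^d)^M$ for which some non-simple $Y\in(\R^d)^M$ has every Delaunay edge length of $X$ among its distances. By Theorem~\ref{T3}, if $X\notin B$ then $X$ and all its twins are simple.

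Suppose the $dM$ coordinates of $X$ are algebraically independent. The isometry group has dimension $d(d+1)/2$, so the $D$ coordinates of a normal form of $X$ are also independent. We can rebuild $X$ from its Delaunay edge lengths one simplex at a time, finding each new vertex from its distances to the $d$ vertices of a facet. Each step has finitely many solutions, so these $D$ coordinates are algebraic over the field generated by the edge lengths. If the edge lengths all occur in $Y$, they are algebraic over the field generated by the $D$ coordinates of a normal form of $Y$. Those coordinates must then be independent, and $Y$ is simple. Hence $X\notin B$.

Thus $B$ has measure zero. It is semialgebraic by the Tarski--Seidenberg theorem, so it lies in a proper algebraic set \cite{BCR}. From now on, $X$ is outside this set and $Y$ is a twin of $X$.

\emph{Step 2: matching the cells.} In a simple constellation, a word $(b_1,\dots,b_d)$ determines the radii $r_{\sigma_j}^2=b_1^2+\dots+b_j^2$, and hence at most one chain $\sigma_1\subset\dots\subset\sigma_d$. Each such chain belongs to exactly two flags, which have the same weight $\pm1$. So there is no cancellation, and by Theorem~\ref{T2} the chains of $X$ and $Y$ have the same sequences of radii. Matching cells by circumradius gives a bijection $\sigma\mapsto\sigma'$ between the cells of positive dimension. It preserves dimension, inclusion and edge lengths.

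Let $d\ge2$ and let $T$ be a $d$-cell. Send the vertex of $T$ opposite a facet $\sigma$ to the vertex of $T'$ opposite $\sigma'$. An edge lies in exactly the facets opposite the vertices that it does not contain. So this map sends each edge $e$ of $T$ to $e'$, and it extends to an isometry $h_T$ of $\R^d$.

\emph{Step 3: proof of (i).} If $d\ge3$, every vertex of the common facet of adjacent cells $T$ and $U$ is the intersection of two edges of that facet. So $h_T$ and $h_U$ agree on the facet. By Lemma~\ref{L3}, $X$ and $Y$ are congruent.

\emph{Step 4: proof of (ii).} Let triangles $T$ and $U$ share an edge $e$. The isometry $h_T^{-1}h_U$ maps $e$ to itself. It preserves each side of $e$, because $T'$ and $U'$ do not overlap. So it is either the identity or the reflection in the perpendicular bisector of $e$. In the second case call $e$ \emph{twisted}. We claim that no edge at an interior point $x$ of $X$ is twisted.

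Consider the Voronoi graph of $X$. Its vertices are the points $c_T$, and its edges are the segments and rays $V_e$. Step 2 gives an isomorphism onto the Voronoi graph of $Y$ that takes rays to rays. Let $C$ be the cycle that bounds $V_x$, and let $C'$ be its image.

Take a point $z$ in the interior of a Voronoi edge that is not in $C$. Then $z\notin V_x$, so there is a linear functional $\ell$, nonconstant on every edge, with $\ell(z)>\max_{V_x}\ell$. At each Voronoi vertex the three angles between edges are less than $\pi$, so $\ell$ increases along some edge. Starting from $z$ and always increasing $\ell$, we therefore reach a ray and follow it to infinity without meeting $C$.

By the isomorphism, every edge of the Voronoi graph of $Y$ that is not in $C'$ is joined to infinity without meeting $C'$. So no edge lies inside $C'$, and $C'$ bounds a single region $V_y$. Thus $y\in e'$ for every edge $e$ at $x$. Every triangle $T$ at $x$ has two such edges, so $h_T(x)=y$. This proves the claim.

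The twisted edges therefore form a set $K$ of chords, and the triangulation of $Y$ is that of $X$ reglued along $K$. As $Y$ has no three collinear points, $K$ is admissible and $Y$ is congruent to $X_K$. The set $K$ depends only on the congruence class of $Y$.

Conversely, let $K$ be admissible. Its chords cut $\conv X$ into convex pieces whose adjacency graph is a tree. Reglue the pieces one at a time. Each step joins two convex polygons along a common side, with angle sums below $\pi$ at both ends, so the result is convex. The two angles opposite each interior edge are unchanged and sum to less than $\pi$. By Delaunay's local criterion \cite{AKL}, the new triangulation is the Delaunay subdivision of $X_K$.

Now compare the signatures. On words of length two, the signature depends only on the congruence classes of the triangles. On words of length one it depends only on the boundary edge lengths, because $\beta_e$ is $1/2$ for boundary edges and $0$ for the others. Finally, $S(\emptyset)=W(0+)=1$. Hence $X_K$ is a twin of $X$. Its set of twisted edges is $K$, which proves the bijection.

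There are at most $M-3$ chords, which gives the upper bound. In any triangulation of a regular $M$-gon, the bisector of a chord is an axis of symmetry, so twisting that chord yields another triangulated regular $M$-gon. Hence every $K$ gives angle sums $\pi-2\pi/M$. There are finitely many triangulations, so by continuity all $2^{M-3}$ sets of chords are admissible when $X$ is close enough to $M$-PSK.

\emph{Step 5: proof of (iii).} For $d=1$, $S_X(b)$ is twice the number of gaps of length $2b$, so the signature is equivalent to the multiset of gaps. The $M-1$ gaps of $X$ are distinct, and two orderings give congruent sets exactly when they are equal or reversed.

\emph{Step 6: proof of (iv).} There are finitely many combinatorial types of twists and gap permutations. For each of them, $\mathcal E(Y)-\mathcal E(X)$ is a rational function of $X$. We show that it is not identically zero for the types that give noncongruent twins. We then add the zeros of its numerator to the exceptional set.

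For $d=1$ with gaps $l_1,\dots,l_{M-1}$, we have $M^2\mathcal E=\sum_{i,j}\min(i,j)\big(M-\max(i,j)\big)l_il_j$. The diagonal coefficients show that a permutation preserving this form sends $1$ to $1$ or $M-1$. After a reversal we may assume that it fixes $1$. The coefficients $M-j$ in the first row are distinct, so it is the identity.

For $d=2$ and $K\ne\emptyset$, choose two leaves of the tree of pieces. Choose points $x$ and $x'$ of $X$, one in each leaf, that lie on no chord of $K$. Keep the first leaf fixed. The second is then moved by an isometry whose linear part $L$ is a product of reflections, one for each chord on the path between the leaves. The isometries of the pieces do not depend on $x$ or $x'$. Since $M^2\mathcal E=M\sum_i|x_i|^2-|\sum_ix_i|^2$, the term bilinear in $(x,x')$ is $-2\langle x,x'\rangle$ for $X$ and $-2\langle x,Lx'\rangle$ for $X_K$. The last chord of the path has an endpoint that lies on no other chord of the path. Moving that endpoint changes exactly one factor of $L$. So $L$ is not identically the identity, and the two energies are different rational functions.\hfill$\square$

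\section*{Appendix E\\ Proof of Theorem~\ref{T5}}
(i) There are countably many codes, so we may fix the competing code $\tilde\Psi$. For $\theta\in\Omega$ and an action $\mathbf s\in(0,\infty)\times(0,1)$, let $\Delta(\theta,\mathbf s)$ be the difference between the two values of $PER$. It is analytic in $\mathbf s$. The integrand of \eqref{W} and its $t$-derivatives are locally Lipschitz in the points, with integrable bounds, and smooth in them for $z$ off the Voronoi boundaries. By dominated convergence, all $\mathbf s$-derivatives of $\Delta$ are jointly $C^1$ in $(\theta,\mathbf s)$.

Suppose $\Delta(\theta,\cdot)$ vanishes at $\mathbf s_1,\dots,\mathbf s_m$ but not identically. For each $i$, some $\mathbf s$-derivative $H_i$ of $\Delta$, possibly of order zero, satisfies
\[
H_i(\theta,\mathbf s_i)=0,\qquad\nabla_{\mathbf s}H_i(\theta,\mathbf s_i)\ne0 .
\]
For each of the countably many choices of $H_1,\dots,H_m$, these conditions define a $C^1$ manifold of points $(\theta,\mathbf s_1,\dots,\mathbf s_m)$ of dimension $D+1+m=2m-1$. Its projection to the $2m$ action coordinates has measure zero. So almost surely, agreement at the $m$ actions implies agreement at all actions, and Theorem~\ref{T1} applies.

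(ii) Let $Y$ be a twin of $X$ in normal form. It is simple. We claim that the $D+1$ partial derivatives of $PER$ with respect to $\theta$ at $(Y,g,\Psi)$ are linearly independent functions of the action. Denote a directional derivative in $\theta$ by a dot. Differentiate \eqref{W} and apply the divergence theorem on each Voronoi region. Together with \eqref{rec}, this gives
\[
\dot W_Y(t)=2\sum_e\dot r_e\,t\,\varphi(r_et)G_e(t),\qquad W_Y'(t)=2\sum_er_e\,\varphi(r_et)G_e(t),
\]
with sums over the Delaunay edges. The first identity is a Gaussian form of Csik\'os's formula \cite{Csi}.

If the derivative of $PER$ vanishes at all actions, so does that of $SER$. For fixed $u=P/\rho$ the latter is affine in $\rho$, so $\dot W_Y(t)+W_Y'(t)\dot t=0$ at $t=(1+gu)^{-1/2}$. Here $\dot t=-t(1-t^2)\dot g/(2g)$. Hence
\[
\sum_e\Big(\dot r_e-\frac{r_e(1-t^2)\dot g}{2g}\Big)\varphi(r_et)\,G_e(t)=0\qquad(0<t<1).
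\]
Each $G_e$ is a nonzero real combination of the $J_w$. The $\varphi(r_et)$ are independent over polynomials, because the $r_e$ are distinct. By Lemma~\ref{L2}, every bracket is the zero polynomial, so $\dot g=0$ and all $\dot r_e=0$. Each simplex therefore moves rigidly to first order. Adjacent simplices share $d$ affinely independent points, so all of $Y$ moves rigidly. An infinitesimal rigid motion that preserves normal form fixes the origin and has a triangular skew-symmetric matrix, so it is zero. This proves the claim.

Let $\Pi(\theta,\tilde\Psi)\in\R^m$ be the vector of values of $PER$ at the chosen actions. By the claim, the Jacobian determinant of its first $D+1$ entries at $(Y,g,\Psi)$ is a nonzero analytic function of the actions. So almost surely it is nonzero at each of the finitely many twins in normal form.

By (i), these are the only points of $\Theta\times\mathcal L$ at which $\Pi$ takes its true value $\Pi^*$. Near each of them, $\|\Pi-\Pi^*\|_\infty$ is at least a constant times the distance to that point. Elsewhere it is bounded below, by compactness. So the error in (ii) is at most a constant times $\|\Pi(\hat X,\hat g,\hat\Psi)-\Pi^*\|_\infty$. By Hoeffding's inequality, with probability at least $1-\delta$ all recorded fractions are within $\sqrt{\log(2m/\delta)/(2n)}$ of their means. The minimizer then has $\|\Pi-\Pi^*\|_\infty$ at most twice this amount.\hfill$\square$

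\section*{Appendix F\\ Proof of Theorem~\ref{T6}}
Take distinct points $x_1,\dots,x_{M-3}$ of $4\mathbb Z^2$, two of them adjacent. Add the vertices of the acute triangle with sides $4L,5L,6L$ and circumcenter $0$, where $L$ is large. Its circumradius is less than $3.1L$. For $v\in(\R^2)^{M-3}$ with $\max_i|v_i|=1$, let $X(v)$ consist of the three outer points and the points $x_i+v_i$. Its minimum distance is at most $6$.

We claim that $\dist(X(v),X(-v))\ge1$. Suppose an isometry $h$ and a bijection match the two sets within $\eta<1$. The sides of the triangle are the only distances above $3.5L$, and they differ by at least $L$. So each outer point is matched with itself. By convexity, $|h(z)-z|\le\eta$ on the whole triangle, so matched points are less than $2$ apart. But a point $x_i+v_i$ with $|v_i|=1$ is at distance at least $2$ from every point of $X(-v)$. This proves the claim.

Put $\Lambda=\lceil\log_2(1+\Gamma)\rceil$. Choose $q$ distinct numbers $\zeta_j$ in the interior of each interval $[2^{-i},2^{1-i}]$, $1\le i\le\Lambda$. The vectors $v$ form a sphere of dimension $2M-7\ge q\Lambda$. By the Borsuk--Ulam theorem, there is a $v$ for which
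\[
\Delta(\zeta)=p_{X(v)}(\sqrt\zeta)-p_{X(-v)}(\sqrt\zeta)
\]
vanishes at every $\zeta_j$.

In the plane, $p_X(\sqrt\zeta)=\mathbf E\big[\exp(-\zeta R^2/2);R<\infty\big]$, where $R$ is the distance from a random symbol to the boundary of its decision region in a uniformly random direction \cite{Craig}. So $\Delta$ is analytic and bounded by $2$ on the half-plane $\operatorname{Re}\zeta>0$. Dividing by Blaschke factors and using the maximum principle gives
\[
|\Delta(\zeta)|\le2\prod_j\Big|\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\Big|\le2\cdot3^{-q}\qquad\text{for }\frac1{1+\Gamma}\le\zeta\le1,
\]
since at least $q$ of the $\zeta_j$ are within a factor of two of $\zeta$.

Perturb $X(v)$ and $X(-v)$ slightly to generic constellations $X$ and $Y$. The claimed bound on $\dist(X,Y)$ holds, and the error curves differ by at most $3^{1-q}$ on this range. Both hulls are triangles, so there are no chords, and $X$ and $Y$ are identifiable by Theorem~\ref{T4}. At every permitted action the two values of $SER$ differ by at most $3^{1-q}$. Coupling the symbol errors one at a time shows that the two laws of the feedback from $n$ packets are within total variation distance $nN3^{1-q}$, for any adaptive jammer. A test with both error probabilities at most $1/4$ requires this distance to be at least $1/2$.\hfill$\square$
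\end{document}
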